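\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pn}{p_X^{\otimes n}}
\newcommand{\dm}{d_{\max}}
\newcommand{\tv}[1]{\|#1\|_{TV}}

\begin{document}

\title{The Rate-Distortion-Perception Trade-off:\\ Perfect Realism Without Encoder Private Randomness, at Every Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compressor whose output must be distributed like its input generally needs randomness. Hamdi, Wagner and G\"und\"uz showed that randomness private to the encoder is unnecessary for a finite memoryless source, if the compression rate is below the entropy and the output distribution need only be matched asymptotically. We remove these restrictions. Encoder private randomness is unnecessary at every rate, for every memoryless source on a Polish alphabet with a uniformly integrable distortion measure, even when the output distribution must be matched exactly. We determine the trade-off for both fixed-length and variable-length codes. Decoder private randomness enters only through a threshold on the sum of the compression rate and the common and decoder randomness rates. This threshold is the source entropy, except for fixed-length codes with perfect realism, where it is the logarithm of the support size. For finite alphabets we also show that, at any blocklength $n$, encoder private randomness can be removed at a cost of $O(\log n)$ message bits and $O(n^{-1/2})$ distortion. The latter order cannot be improved in general.
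\end{abstract}

\section{Introduction}

Rate-distortion theory asks how many bits are needed to describe a source $X^n$ so that a decoder can produce a reconstruction $Y^n$ with small expected distortion. Randomization plays no part in the answer, since any random seed can be frozen at its best value. The optimal reconstructions, however, need not resemble source samples. Distribution-preserving quantization \cite{Li} and the rate-distortion-perception (RDP) trade-off \cite{BM} address this by constraining the law of $Y^n$. For a memoryless source $X^n\sim\pn$, the two strongest usual constraints are
\begin{align}
\tv{P_{Y^n}-\pn}&\to 0 &&\text{(near-perfect realism),}\label{eq:near}\\
P_{Y^n}&=\pn &&\text{(perfect realism).}\label{eq:perfect}
\end{align}
Freezing a seed changes the law of the output, so randomness becomes a resource. It may be common to both terminals (rate $R_c$), private to the decoder (rate $R_d$), or private to the encoder.

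Saldi, Linder and Y\"uksel \cite{SLY} found the trade-off between the compression rate $R$, the rate $R_c$ and the distortion when private randomness is free, and also treated decoders without private randomness. Wagner \cite{Wagner} covered general alphabets and proved that \eqref{eq:near} and \eqref{eq:perfect} lead to the same trade-off, by a correction that uses unrestricted decoder randomness. See \cite{HWGside} for side information, \cite{Chen} for deterministic codes under weaker, per-symbol constraints, and \cite{CK,HG} for recent surveys.

The closest work is that of Hamdi, Wagner and G\"und\"uz \cite{HWG}. Their main theorem \cite[Theorem~6]{HWG} gives the trade-off between $R$, $R_c$, $R_d$ and distortion for a finite alphabet, under \eqref{eq:near}, in the range $R<H(X)$. It shows that encoder private randomness does not help in that range. A second theorem \cite[Theorem~10]{HWG} treats fixed-length codes for sources of infinite entropy, with $R_d=\infty$, a finite auxiliary variable and a quantizability assumption. The authors leave the range $R\ge H(X)$ open. They conjecture that the restrictions to fixed-length codes and finite auxiliary variables are immaterial, and they ask about finite blocklengths. We address all three points and strengthen the realism guarantee.
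\begin{itemize}
\item Theorem~\ref{thm:main} holds at every rate and for every memoryless source, assuming only uniform integrability of the distortion. It settles the open range and the conjecture. It also covers infinite alphabets of finite entropy, to which neither theorem of \cite{HWG} applies.
\item The same theorem determines the trade-off under \emph{perfect} realism with limited randomness. Encoder private randomness remains unnecessary. Exactness is free for variable-length codes. For fixed-length codes it raises the least feasible value of $R+R_c+R_d$ from the entropy to the logarithm of the support size. Thus the equivalence of \eqref{eq:near} and \eqref{eq:perfect} can fail when decoder randomness is limited.
\item Theorems~\ref{thm:finite} and~\ref{thm:tight} show that, allowing $O(\log n)$ extra bits, the worst-case distortion gain from encoder private randomness at blocklength $n$ is of order $n^{-1/2}$.
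\end{itemize}

The proofs in \cite{HWG} use soft covering, as in channel synthesis \cite{Cuff}. That method needs the source to have more entropy than the message, and it leaves an error in total variation. We instead round a randomized code to an integer solution of two transportation problems, and then remove the remaining error exactly. Several ingredients have precedents. Rounding fractional assignments through bipartite slots is standard in scheduling \cite{ST}. Treating type classes separately is common in channel simulation \cite{BDHSW}. Reducing a random permutation to polynomially many choices follows Ahlswede \cite{Ahlswede}. Spending a rare event on a residual distribution is used for exact synthesis in \cite{KLE,YT}. There the residual can be sampled with free private randomness, whereas here it must be generated from uniform seeds of prescribed finite sizes.

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:round} states the rounding lemma. Section~\ref{sec:results} presents the main results, and Section~\ref{sec:ach} proves achievability. The appendices contain the remaining proofs.

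\section{Problem formulation}\label{sec:form}

\subsection{Notation}
Logarithms are in base $2$, $[a]=\{1,\dots,\lfloor a\rfloor\}$, and $\tv{p-p'}=\sup_B|p(B)-p'(B)|$. The uniform law on a finite set $\T$ is $p^{\mathcal U}_\T$. All alphabets are Polish and all maps are measurable. A \emph{quantizer} is a map $\kappa$ from $\X$ to a finite set.

For $X\sim p_X$, let $H(X)=\sup_\kappa H(\kappa(X))$. This is the Shannon entropy if $p_X$ is discrete, and is infinite otherwise. Let $H_0(X)$ be the logarithm of the size of the support of $p_X$, with $H_0(X)=\infty$ if the support is infinite.

For a finite alphabet we write $q=|\X|$. The type (empirical distribution) of $x^n$ is $\tau(x^n)$, and $\T_\tau$ is the set of words of type $\tau$. There are at most $(n+1)^{q-1}$ types. The quantities $|\T_\tau|$ and $\pn(\T_\tau)$ are at most $2^{nH(\tau)}$ and $2^{-n\mathrm{KL}(\tau\|p_X)}$ respectively, and at least $(n+1)^{-q}$ times these values \cite[Ch.~2]{CsK}.

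\subsection{Definitions}
\begin{definition}
A distortion measure is a map $d:\X^2\to[0,\infty)$, extended by $d(x^n,y^n)=\frac1n\sum_t d(x_t,y_t)$. Let
\[
\omega(\eta)=\sup\ \E[d(X,Y)\mathbf 1_{\mathcal E}],
\]
the supremum being over all jointly distributed $X\sim p_X$, $Y\sim p_X$ and events $\mathcal E$ of probability at most $\eta$. As in \cite{Wagner}, $(d,p_X)$ is \emph{uniformly integrable} if $\omega(\eta)\to0$ as $\eta\to0$.
\end{definition}

This holds for finite alphabets, where we put $\dm=\max d$, and for squared error when the source has a finite second moment. It implies $\omega(1)<\infty$, because $\omega(1)\le k\,\omega(1/k)$ for every integer $k\geq 1$.

\begin{definition}
A code consists of random variables $J,L_e,L_d$, independent of each other and of $X^n\sim\pn$, and of maps
\[
M=F(X^n,J,L_e),\qquad Y^n=G(M,J,L_d).
\]
Let $R\in[0,\infty)$ and $R_c,R_d\in[0,\infty]$. The code is an $(n,R,R_c,R_d)$ \emph{variable-length code} if $H(M)\le nR$, $H(J)\le nR_c$ and $H(L_d)\le nR_d$. It is an $(n,R,R_c,R_d)$ \emph{fixed-length code} if $M\in[2^{nR}]$ and $J$, $L_d$ are uniform on $[2^{nR_c}]$, $[2^{nR_d}]$. In both cases a seed of infinite rate is unrestricted. The code has \emph{no encoder private randomness} if $L_e$ is constant.
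\end{definition}

\begin{definition}\label{def:ach}
A \emph{setting} $\mathsf s$ specifies fixed or variable length, perfect or near-perfect realism, and whether encoder private randomness is allowed. There are eight settings. A tuple $(R,R_c,R_d,\Delta)$ is \emph{achievable} in $\mathsf s$ if for all large $n$ there are $(n,R,R_c,R_d)$ codes of the specified kind which meet the specified realism constraint and satisfy $\limsup_n\E[d(X^n,Y^n)]\le\Delta$. With $\inf\emptyset=\infty$, let
\[
\Delta_{\mathsf s}(R,R_c,R_d)=\lim_{\gamma\downarrow0}\ \inf\{\Delta:(R+\gamma,R_c,R_d,\Delta)\text{ is achievable in }\mathsf s\}.
\]
\end{definition}

The codes and the notion of achievability are those of \cite{HWG}. The definition of $\Delta_{\mathsf s}$ gives no slack in $R_c$ or $R_d$. In particular, a zero randomness rate means that the seed is absent.

\section{A rounding lemma for randomized compressors}\label{sec:round}

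\begin{definition}
Consider a source $X$ on a finite set $\T$, and positive integers $K,C,L$. A $(K,C)$ \emph{stochastic code} consists of a seed $J$, uniform on $[C]$ and independent of $X$, a kernel from $(X,J)$ to $M\in[K]$, and a kernel from $(M,J)$ to $Y\in\T$. A $(K,C,L)$ \emph{balanced code} is a pair of maps
\[
f:\T\times[C]\to[K],\qquad g:[K]\times[C]\times[L]\to\T
\]
such that every $y\in\T$ equals $g(f(x,j),j,l)$ for exactly $CL$ triples $(x,j,l)$.
\end{definition}

A stochastic code may use unlimited private randomness at both ends. A balanced code uses none at the encoder. With independent uniform seeds on $[C]$ and $[L]$, it turns a uniform input into an exactly uniform output.

\begin{proposition}\label{prop:round}
Let $X$ be uniform on a set $\T$ of size $N$, and let $\rho:\T^2\to[0,\dm]$. Suppose that a $(K,C)$ stochastic code has $\tv{P_Y-p^{\mathcal U}_\T}\le\delta$. Then for every positive integer $L$ and every $\varepsilon\in(0,1/2)$ there is a $(K',C,L)$ balanced code, with output $Y'$, such that
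\begin{align}
K'&\le\Big(\frac2\varepsilon+2\lceil\log(N+1)\rceil\Big)\max\Big\{K,\frac N{CL}\Big\},\label{eq:Kprime}\\
\E[\rho(X,Y')]&\le\E[\rho(X,Y)]+\dm(\delta+2\varepsilon).\label{eq:rho}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:round}. In contrast with \cite[Proposition~4]{HWG}, the message need not be shorter than the source, and the output law is exact. No divisibility relation between $N$, $C$ and $L$ is needed. The term $N/(CL)$ is unavoidable, since $g$ must be onto.

\section{The rate-distortion-perception trade-off with perfect and near-perfect realism}\label{sec:results}

\subsection{The role of encoder private randomness for all rates and sources}
Define
\begin{equation}\label{eq:D}
D(R,R_c)=\inf\left\{\E[d(X,Y)]\ :\ \begin{array}{l}X\sim p_X,\ \ Y\sim p_X,\ \ X-V-Y,\\ I(X;V)\le R,\ \ I(Y;V)\le R+R_c\end{array}\right\},
\end{equation}
where $V$ takes values in any Polish space. This is the function that governs the problem with free private randomness \cite{SLY,Wagner}.

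\begin{theorem}\label{thm:main}
Let $\X$ be Polish and let $(d,p_X)$ be uniformly integrable. Put $h_{\mathsf s}=H_0(X)$ in the two settings that combine fixed length with perfect realism, and $h_{\mathsf s}=H(X)$ in the other six. Then, for all $R\in[0,\infty)$ and $R_c,R_d\in[0,\infty]$,
\begin{equation}\label{eq:main}
\Delta_{\mathsf s}(R,R_c,R_d)=\begin{cases}D(R,R_c)&\text{if }R+R_c+R_d\ge h_{\mathsf s},\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
In particular, $\Delta_{\mathsf s}$ does not depend on whether encoder private randomness is allowed. Moreover, restricting $V$ to finite alphabets does not change \eqref{eq:D}.
\end{theorem}

Achievability is proved in Section~\ref{sec:ach}, the converse in Appendix~\ref{app:conv}, and the last assertion in Lemma~\ref{lem:D}.

\begin{remark}
For a finite alphabet and $R<H(X)$, the region in \cite[Theorem~6]{HWG} consists of the tuples for which some $(X,V,Y)$ as in \eqref{eq:D} has $H(Y|V)\le R_d$ and $\E[d(X,Y)]\le\Delta$. These conditions imply $\Delta\ge D(R,R_c)$ and $R+R_c+R_d\ge H(X)$. Conversely, assume these two inequalities and take a minimizer in \eqref{eq:D}. If $H(Y|V)>R_d$, append to $V$ a copy of $Y$ erased with an independent coin, choosing the erasure probability so that the new variable $V'$ has $H(Y|V')=R_d$. Then $X-V'-Y$, $I(X;V')=I(X;V)$, and $I(Y;V')=H(X)-R_d\le R+R_c$. The cardinality of $V'$ can be reduced as in Lemma~\ref{lem:D}(a). Hence Theorem~\ref{thm:main} contains all three statements of \cite[Theorem~6]{HWG}.

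Taking $H(X)=R_d=\infty$ gives \cite[Theorem~10]{HWG} without quantizability, together with the conjecture that follows it. For finite $R_c$, the part of that conjecture concerning $V$ can also be extracted from the coding theorem of \cite{Wagner} and its converse.
\end{remark}

\subsection{Between the two thresholds}
For a Bernoulli$(0.11)$ source, fixed-length codes need a total rate of about $1/2$ for near-perfect realism and a total rate of $1$ for perfect realism. Between these values, the total rate determines how fast the error can decay.

\begin{corollary}\label{cor:exp}
Let $p_X$ have full support on a finite alphabet, and let $E>0$. Consider fixed-length codes under the constraint $\tv{P_{Y^n}-\pn}\le2^{-nE+o(n)}$. With or without encoder private randomness, \eqref{eq:main} holds with the threshold
\[
h(E)=\max\{H(\mu):\mathrm{KL}(\mu\|p_X)\le E\}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:exp}.

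\subsection{Finite blocklength}
Let $\X$ be finite. A \emph{type-preserving code} with seed sizes $(C,L)$ is a family of $(K_\tau,C,L)$ balanced codes, one on each class $\T_\tau$. The encoder sends $\tau=\tau(X^n)$ together with the message of the code for $\T_\tau$. Given its type, $X^n$ is uniform on $\T_\tau$, and hence so is $Y^n$. Such a code therefore has perfect realism and no encoder private randomness.

\begin{theorem}\label{thm:finite}
Let $p_X$ have full support on an alphabet of size $q$, and let $n\ge1$. Suppose that a $(K,C)$ stochastic code for $X^n$ has expected distortion $\Delta$ and $\tv{P_{Y^n}-\pn}\le\delta$. Then for every positive integer $L$ there is a type-preserving code with seed sizes $(C,L)$ such that
\begin{equation}\label{eq:Ktau}
K_\tau\le10q(n+1)^{q+1}\max\Big\{K,\frac{|\T_\tau|}{CL}\Big\}\quad\text{for every }\tau,
\end{equation}
and whose expected distortion is at most $\Delta+\dm\big(\delta+2\sqrt{q/n}\big)$.
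\end{theorem}

The proof is in Appendix~\ref{app:finite}. Suppose that the initial code has perfect realism and a decoder seed uniform on $[L]$. Its decoder is onto $\X^n$, so $KCL\ge q^n$. Theorem~\ref{thm:finite} then removes the encoder's private randomness while keeping both seeds and perfect realism. The cost is at most $2q\log(n+1)+\log(10q)$ bits and $2\dm\sqrt{q/n}$ in distortion. In general, no number of extra bits improves the order of the second cost.

\begin{theorem}\label{thm:tight}
Let $\X=\{0,1,2\}$ and $p_X=(\frac12,\frac u2,\frac{1-u}2)$ with $u\in(0,1)$. Let $d(x,y)=0$ if exactly one of $x,y$ is $0$, and $d(x,y)=1$ otherwise. For every $n$, the following hold.
\begin{enumerate}
\item With encoder private randomness, $3^n$ messages and no other randomness, perfect realism is attained with zero distortion.
\item Let $u$ be transcendental. Every code with perfect realism, no encoder private randomness, and seeds $J,L_d$ uniform on finite sets has expected distortion at least $1/\sqrt{12n}$.
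\item Let $u=1/2$. Every code with no randomness and with $\tv{P_{Y^n}-\pn}\le\delta$ has expected distortion at least $(1/\sqrt{12}-\sqrt{2\delta})/\sqrt n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tight}. Statements 2 and 3 hold for any number of messages.

\section{Achievability proof for Theorem~\ref{thm:main}}\label{sec:ach}

Fix $\gamma>0$ and put $S=R+R_c+R_d$. Assuming $S\ge h_{\mathsf s}$, we show that $(R+4\gamma,R_c,R_d,D(R,R_c)+\gamma)$ is achievable without encoder private randomness. If $S<\infty$, then $H(X)<\infty$, so the source is discrete and we may discard all letters of probability zero. Sections~\ref{sec:A}--\ref{sec:C} treat this case, and Section~\ref{sec:D} treats $S=\infty$.

\subsection{Rounding a standard code construction}\label{sec:A}
We use one known coding theorem, in which private randomness is free. It is \cite[Proposition~12]{HWG}, which builds on \cite{SLY,Wagner}, applied to a minimizer in \eqref{eq:D} with $|\mathcal V|\le q^2+1$ (see Lemma~\ref{lem:D}(a)).

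\begin{proposition}\label{prop:known}
Let $\X$ be finite, $R,R_c\in[0,\infty)$ and $\gamma>0$. There is a sequence of $(\lfloor2^{n(R+\gamma)}\rfloor,\lfloor2^{nR_c}\rfloor)$ stochastic codes for $X^n$ with $\tv{P_{Y^n}-\pn}\to0$ and $\limsup_n\E[d(X^n,Y^n)]\le D(R,R_c)$.
\end{proposition}

Let $\X$ be finite and $H(X)\le S<\infty$. Apply Theorem~\ref{thm:finite} to these codes with $L=\lfloor2^{nR_d}\rfloor$. We obtain type-preserving codes whose seeds are uniform on $[2^{nR_c}]$ and $[2^{nR_d}]$, and whose limiting distortion is at most $D(R,R_c)$. Since $CL\ge2^{n(R_c+R_d)}/4$, \eqref{eq:Ktau} gives
\begin{equation}\label{eq:rate}
\tfrac1n\log K_\tau\le\max\{R+\gamma,\ H(\tau)-R_c-R_d\}+o(1),
\end{equation}
uniformly in $\tau$.

Call $\tau$ \emph{good} if $H(\tau)\le S+\gamma$. By the law of large numbers, $\tau(X^n)$ is good with probability tending to one. The right side of \eqref{eq:rate} is $R+\gamma+o(1)$ for good types and is bounded for all types. There are polynomially many types. Consequently:
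\begin{itemize}
\item[(a)] $H(M)\le n(R+\gamma)+o(n)$;
\item[(b)] with probability tending to one, $M$ lies in a set of size at most $2^{n(R+\gamma)+o(n)}$.
\end{itemize}
Property (a) proves achievability for variable-length codes. If $S\ge H_0(X)$, then every type is good and the whole message set has size at most $2^{n(R+\gamma)+o(n)}$. This proves achievability for fixed-length codes with perfect realism whenever $H_0(X)\le S<\infty$.

\subsection{Infinite alphabets of finite entropy}\label{sec:B}
Let $\X$ be countably infinite and $H(X)\le S<\infty$. For a finite set $\mathcal F\subset\X$, let $\kappa$ fix the letters of $\mathcal F$ and send all other letters to a new symbol $*$. Choose $\mathcal F$ so large that
\[
H(X|\kappa(X))\le\gamma\quad\text{and}\quad\omega\big(2p_X(\X\setminus\mathcal F)\big)\le\gamma .
\]
Let $\bar d=d$ on $\mathcal F^2$ and $\bar d=0$ on pairs containing $*$. Since $\bar d(\kappa(x),\kappa(y))\le d(x,y)$, data processing shows that the function \eqref{eq:D} for the source $\kappa(X)$ and the measure $\bar d$ is at most $D(R,R_c)$. Also $H(\kappa(X))\le S$. Apply Section~\ref{sec:A} to $\bar X^n=(\kappa(X_t))_{t\le n}$, and denote the message and output by $\bar M$ and $\bar Y^n$.

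The code preserves types, so $\bar X^n$ and $\bar Y^n$ contain the same number $N_*$ of stars. Let $Z$ be the list, in order, of the source letters outside $\mathcal F$. The encoder sends $M=(\bar M,Z)$. The decoder forms $Y^n$ by writing $Z$ into the starred positions of $\bar Y^n$. This uses no further randomness.

Given $(\bar X^n,J,L_d)$, the list $Z$ consists of $N_*$ independent samples from $p_X(\cdot\,|\,\X\setminus\mathcal F)$. The same holds given $\bar Y^n$, which is a function of these variables and determines $N_*$. Since $\bar Y^n$ has the law of $\bar X^n$, it follows that $Y^n\sim\pn$ exactly. Moreover,
\[
d(X_t,Y_t)\le\bar d(\bar X_t,\bar Y_t)+d(X_t,Y_t)\mathbf 1\{X_t\notin\mathcal F\text{ or }Y_t\notin\mathcal F\},
\]
so the limiting distortion is at most $D(R,R_c)+\gamma$.

Since $\bar M$ determines $N_*$,
\[
H(M)\le H(\bar M)+H(Z|N_*)=H(\bar M)+nH(X|\kappa(X)).
\]
Furthermore, $-\log P(Z|N_*)=-\sum_t\log p(X_t|\kappa(X_t))$ is at most $2n\gamma$ with probability tending to one, by the law of large numbers. At most $(n+1)2^{2n\gamma}$ lists satisfy this bound. Hence (a) and (b) hold with $3\gamma$ in place of $\gamma$. This proves achievability for variable-length codes.

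\subsection{Fixed-length codes with near-perfect realism}\label{sec:C}
Take a code from Section~\ref{sec:A} or~\ref{sec:B}, and fix a letter $x_0$ with $p_X(x_0)>0$. Let $\mathcal E_n$ be the event that $M$ falls outside the set in (b). On $\mathcal E_n$, the encoder sends a reserved message instead, and the decoder outputs $(x_0,\dots,x_0)$. For large $n$ this is an $(n,R+4\gamma,R_c,R_d)$ fixed-length code, and
\begin{equation}\label{eq:overflow}
\tv{P_{Y^n}-\pn}\le P(\mathcal E_n)\to0 .
\end{equation}
The distortion increases by at most $\max_t\E[d(X_t,x_0)\mathbf 1_{\mathcal E_n}]$. This tends to zero because $d(X,x_0)$ is integrable: indeed $p_X(x_0)\E[d(X,x_0)]\le\omega(1)$.

\subsection{A seed of infinite rate}\label{sec:D}
Let $R_c+R_d=\infty$, with $p_X$ arbitrary. Lemma~\ref{lem:D}(b) provides a quantizer $\kappa:\X\to\mathcal K$ for which the source $\kappa(X)$, with the averaged distortion $\bar d$ of \eqref{eq:dbar}, satisfies $\bar D(R,R_c)\le D(R,R_c)+\gamma$. Put
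\[
(R_c',R_d')=\begin{cases}(\log|\mathcal K|,\,0)&\text{if }R_c=\infty,\\ (R_c,\,\log|\mathcal K|)&\text{otherwise.}\end{cases}
\]
In both cases $\bar D(R,R_c')=\bar D(R,R_c)$ and $R+R_c'+R_d'\ge\log|\mathcal K|$. Section~\ref{sec:A} therefore gives fixed-length codes with perfect realism for the quantized source, with output $\bar Y^n$.

Append $n$ independent uniform variables on $[0,1]$ to a seed of infinite rate. The decoder uses them to draw each $Y_t$ from $p_X(\cdot\,|\,\kappa=\bar Y_t)$. Then $Y^n\sim\pn$. Given the quantized input and output words, $X_t$ and $Y_t$ are independent, and each has the law $p_X$ conditioned on its cell. Thus $\E[d(X_t,Y_t)]=\E[\bar d(\kappa(X_t),\bar Y_t)]$, and the limiting distortion is at most $D(R,R_c)+\gamma$. These codes are admissible in all eight settings.

Letting $\gamma\to0$ completes the proof of achievability.\hfill$\blacksquare$

\section{Conclusion}
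For memoryless sources, encoder private randomness does not affect the asymptotic RDP trade-off at any rate, under either perfect or near-perfect realism. Decoder private randomness determines whether realism is feasible, but does not otherwise affect the optimal distortion. At finite blocklength, encoder private randomness can lower the distortion by an amount of order $n^{-1/2}$. For finite alphabets it can do no more, up to $O(\log n)$ message bits. We have not determined whether those extra bits are necessary. Our lower bound uses a distortion measure that is not minimized on the diagonal, and the gain may be smaller for particular measures such as the Hamming distance.

\appendices

\section{Some lemmas on couplings and on the function $D$}

\begin{lemma}\label{lem:coupling}
\begin{itemize}
\item[(a)] If $\tv{P_W-\mu}\le\delta$, there is a kernel that turns $W$ into $\tilde W\sim\mu$ with $P(\tilde W\ne W)\le\delta$.
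\item[(b)] If $\pi,\pi'$ are laws on $\X^2$ with all marginals equal to $p_X$ and $\tv{\pi-\pi'}\le\delta$, then $\E_{\pi'}[d]\le\E_\pi[d]+\omega(\delta)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (a), disintegrate a maximal coupling. For (b), apply (a) to $W\sim\pi$ and $\mu=\pi'$, and use $d(\tilde W)\le d(W)+d(\tilde W)\mathbf 1\{\tilde W\ne W\}$.
\end{IEEEproof}

For a quantizer $\kappa$ whose cells have positive probability, define
\begin{equation}\label{eq:dbar}
\bar d(a,b)=\iint d(x,y)\,p_X(dx\,|\,\kappa=a)\,p_X(dy\,|\,\kappa=b).
\end{equation}
This is finite when $\omega(1)<\infty$. Let $\bar D$ be the function \eqref{eq:D} for the source $\kappa(X)$ and the measure $\bar d$.

\begin{lemma}\label{lem:D}
Let $(d,p_X)$ be uniformly integrable, $R\in[0,\infty)$ and $R_c\in[0,\infty]$.
\begin{itemize}
\item[(a)] If $\X$ is finite, the infimum in \eqref{eq:D} is attained with $|\mathcal V|\le q^2+1$.
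\item[(b)] For every $\gamma>0$, some quantizer satisfies $\bar D(R,R_c)\le D(R,R_c)+\gamma$.
\item[(c)] Restricting $V$ to finite alphabets does not change \eqref{eq:D}.
\item[(d)] $D(R+\gamma,R_c)\to D(R,R_c)$ as $\gamma\downarrow0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Apply the support lemma \cite[Appendix~C]{EGK} to the compact connected family of product laws on $\X^2$, as in \cite[Lemma~VI.1]{Cuff}. It shows that $q^2+1$ values of $V$ suffice to preserve $p_{X,Y}$, $H(X|V)$, $H(Y|V)$ and the Markov chain. The infimum is then attained by compactness.

(b) Let $(X,V,Y)$ be admissible in \eqref{eq:D} with distortion at most $D(R,R_c)+\gamma/2$. Since $I(X;Y)\le R<\infty$, the law $p_{X,Y}$ has a density $\varphi$ with respect to $p_X\otimes p_X$. Take quantizers $\kappa_\ell$ whose partitions are increasingly fine and generate the Borel $\sigma$-algebra. Let $\varphi_\ell$ be the conditional expectation of $\varphi$, under $p_X\otimes p_X$, given the pair of cells. By martingale convergence, $\varphi_\ell\to\varphi$ in $L^1$.

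The law with density $\varphi_\ell$ is obtained by drawing $(\kappa_\ell(X),\kappa_\ell(Y))$ and then resampling each coordinate independently within its cell. Its marginals are $p_X$, and its expected distortion is $\E[\bar d(\kappa_\ell(X),\kappa_\ell(Y))]$. By Lemma~\ref{lem:coupling}(b), this is at most $D(R,R_c)+\gamma$ for large $\ell$. By data processing, $(\kappa_\ell(X),V,\kappa_\ell(Y))$ is admissible for $\bar D(R,R_c)$. Cells of probability zero can be merged into another cell without changing any of these quantities.

(c) For the quantizer in (b), take a minimizer $(\bar X,V,\bar Y)$ for $\bar D(R,R_c)$ with $V$ finite. Draw $X$ and $Y$ independently from $p_X$ conditioned on the cells $\bar X$ and $\bar Y$. Then $X-V-Y$, both marginals are $p_X$, $I(X;V)=I(\bar X;V)$, and $I(Y;V)=I(\bar Y;V)$. The distortion is $\bar D(R,R_c)\le D(R,R_c)+\gamma$.

(d) Clearly $D(R+\gamma,R_c)\le D(R,R_c)$. Let $(X,V,Y)$ be admissible for $(R+\gamma,R_c)$. If $R>0$, replace it with probability $\lambda=\gamma/(R+\gamma)$ by an independent pair with law $p_X\otimes p_X$, marking this event by a new value of $V$. Both mutual informations are multiplied by $1-\lambda$, so the result is admissible for $(R,R_c)$. Hence $D(R,R_c)\le D(R+\gamma,R_c)+\lambda\omega(1)$. If $R=0$, then $I(X;Y)\le\gamma$, and Pinsker's inequality gives $\tv{p_{X,Y}-p_X\otimes p_X}\le\sqrt\gamma$. Lemma~\ref{lem:coupling}(b) then yields $D(0,R_c)\le D(\gamma,R_c)+\omega(\sqrt\gamma)$.
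\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:round}}\label{app:round}

By Lemma~\ref{lem:coupling}(a), we can modify the stochastic decoder so that $Y$ is exactly uniform, at a cost of at most $\dm\delta$. We therefore assume $\delta=0$.

Suppose first that $N\le K/\varepsilon$. The matrix $P_{Y|X}$ is doubly stochastic, so by Birkhoff's theorem it is a mixture of permutations. One of these, $\sigma$, has $\E[\rho(X,\sigma(X))]\le\E[\rho(X,Y)]$. Sending $X$ and outputting $\sigma(X)$ is a balanced code with $N$ messages, as required.

Assume from now on that $N>K/\varepsilon$, and put
\[
z=\varepsilon\min\{N/K,\,CL\},\qquad w=\max\{1,\lfloor z\rfloor\},\qquad b=\lfloor CL/w\rfloor,\qquad\theta=\frac{bw}{CL}.
\]
Then
\begin{equation}\label{eq:w}
z/2\le w\le\varepsilon N/K,\qquad1-\varepsilon\le\theta\le1 .
\end{equation}
For the bound on $\theta$, note that either $w=1$ and $\theta=1$, or $w\le\varepsilon CL$.

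\subsection{Messages of equal probability}
Let $a=\lceil(1-2\varepsilon)N/w\rceil$. By \eqref{eq:w}, for every $j$,
\[
\sum_{m\in[K]}\Big\lfloor\frac{\theta N P(m|j)}w\Big\rfloor\ge\frac{\theta N}w-K\ge(1-2\varepsilon)\frac Nw .
\]
The left side is an integer, so it is at least $a$. We can thus choose integers $a_{m,j}$ with
\begin{equation}\label{eq:amj}
0\le a_{m,j}\le\theta NP(m|j)/w,\qquad\sum_m a_{m,j}=a .
\end{equation}
In particular, $aw\le N$. Let $\mathcal C_j$ be a set of $a$ \emph{slots}, consisting of $a_{m,j}$ copies of each pair $(m,j)$, and let $\mathcal C=\bigcup_j\mathcal C_j$. Each slot will be a message of the new code, sent for exactly $w$ source values.

Consider the two polytopes of nonnegative arrays $\alpha=(\alpha_c(x))$ and $\beta=(\beta_c(y))$ defined by
\begin{align}
\sum_x\alpha_c(x)&=w\quad\forall c\in\mathcal C,&\sum_{c\in\mathcal C_j}\alpha_c(x)&\le1\quad\forall(x,j),\label{eq:alpha}\\
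\sum_y\beta_c(y)&=L\quad\forall c\in\mathcal C,&\sum_{c\in\mathcal C}\beta_c(y)&\le b\quad\forall y,\label{eq:beta}
\end{align}
and the bilinear cost
\[
\Phi(\alpha,\beta)=\frac1{NCL}\sum_{c\in\mathcal C}\sum_{x,y}\alpha_c(x)\beta_c(y)\rho(x,y).
\]
For a copy $c$ of $(m,j)$, set $\alpha_c(x)=wP(x|m,j)$ and $\beta_c(y)=LP(y|m,j)$. The equalities in \eqref{eq:alpha} and \eqref{eq:beta} hold. Since $X$ and $Y$ are uniform and $X$ is independent of $J$, \eqref{eq:amj} gives
\[
\sum_{c\in\mathcal C_j}\alpha_c(x)\le\theta NP(x|j)=\theta,\qquad
\sum_{c\in\mathcal C}\beta_c(y)\le\frac{\theta NL}w\,C\,P_Y(y)=b .
\]
So both arrays are feasible. By \eqref{eq:amj} and the Markov chain $X-(M,J)-Y$, their cost is at most $\theta\,\E[\rho(X,Y)]$.

\subsection{Rounding}
Each of \eqref{eq:alpha} and \eqref{eq:beta} has integer right sides, and its constraint matrix is the incidence matrix of a bipartite graph. Such a matrix is totally unimodular, so both polytopes have integer vertices \cite[Ch.~19]{Schrijver}. Replace $\alpha$ by a vertex minimizing $\Phi(\cdot,\beta)$. Then replace $\beta$ by a vertex minimizing $\Phi(\alpha,\cdot)$. The arrays are now integral, and still $\Phi(\alpha,\beta)\le\E[\rho(X,Y)]$.

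They define a partial code. Given $j$, the encoder sends slot $c\in\mathcal C_j$ if $\alpha_c(x)=1$. By \eqref{eq:alpha} there is at most one such slot. On receiving $c$, the decoder outputs $y$ for exactly $\beta_c(y)$ of the $L$ values of its seed. The triples $(x,j,l)$ served in this way contribute $\Phi(\alpha,\beta)$ to the expected distortion.

For each $j$, exactly $s=N-aw\le2\varepsilon N$ source values remain unserved. The output $y$ still needs
\[
r(y)=CL-w\sum_{c\in\mathcal C}\beta_c(y)
\]
preimages. By \eqref{eq:beta}, these demands are nonnegative integers, and $\sum_y r(y)=NCL-waCL=sCL$.

\subsection{Meeting the remaining demands exactly}
Let $k=\lceil N/(CL)\rceil$. For each $j$, split the $s$ unserved values into $k$ groups of size $1$, then $k$ groups of size $2$, then $k$ groups of size $4$, and so on. Stop when the values run out; only the last group may be incomplete. A group of nominal size $2^i$ has \emph{level} $i$. Since $s\le N$, there are at most $k\lceil\log(N+1)\rceil$ groups for each $j$. Give each group a new message.

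A \emph{token} is a triple consisting of a value $j$, a group for that $j$, and a value $l\in[L]$. Its level and its weight are the level and the actual size of the group. The decoder must assign one output to each token. Assigning a token of weight $v$ to $y$ gives $y$ exactly $v$ further preimages. The total weight is $sCL$, which equals the total demand.

Process the tokens in order of nonincreasing level, assigning each one to an output whose unmet demand is at least its weight. To see that this is always possible, consider a token of level $i$ and weight $v\in[1,2^i]$. At each level $i'<i$ there are $kCL\ge N$ tokens of weight $2^{i'}$, all unprocessed. The total unmet demand equals the total unprocessed weight, so it is at least
\[
v+N(2^i-1)>N(v-1).
\]
Hence one of the $N$ outputs has unmet demand at least $v$. At the end the unmet demands are nonnegative and sum to zero. The code is therefore balanced.

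\subsection{Conclusion}
The new messages are sent with probability $s/N\le2\varepsilon$, which gives \eqref{eq:rho}. By \eqref{eq:w}, the number of messages for each $j$ is at most
\[
\frac Nw+k\lceil\log(N+1)\rceil\le\frac{2N}z+2\max\Big\{1,\frac N{CL}\Big\}\lceil\log(N+1)\rceil .
\]
Since $N/z=\varepsilon^{-1}\max\{K,N/(CL)\}$, this gives \eqref{eq:Kprime}.\hfill$\blacksquare$

\section{Converse of Theorem~\ref{thm:main}}\label{app:conv}

Let $(R,R_c,R_d,\Delta)$ be achievable in any setting. The corresponding codes are variable-length codes with $\delta_n=\tv{P_{Y^n}-\pn}\to0$. As in \cite{Wagner}, we first correct the output. Lemma~\ref{lem:coupling}(a) turns $Y^n$ into $\tilde Y^n\sim\pn$ with $P(\tilde Y^n\ne Y^n)\le\delta_n$. Then $X^n-(M,J)-\tilde Y^n$, and
\[
\E[d(X^n,\tilde Y^n)]\le\E[d(X^n,Y^n)]+\omega(\delta_n).
\]
Let $T$ be uniform on $[n]$ and independent of everything else, and let $V=(M,J,T)$. Then $X_T-V-\tilde Y_T$. Both $X^n$ and $\tilde Y^n$ are i.i.d., and $J$ is independent of $X^n$, so
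\begin{align*}
nI(X_T;V)&=\sum_tI(X_t;M,J)\le I(X^n;M,J)=I(X^n;M|J)\le nR,\\
nI(\tilde Y_T;V)&=\sum_tI(\tilde Y_t;M,J)\le I(\tilde Y^n;M,J)\le n(R+R_c).
\end{align*}
Thus $D(R,R_c)\le\E[d(X^n,Y^n)]+\omega(\delta_n)$, and in the limit $D(R,R_c)\le\Delta$.

Next, apply a quantizer $\kappa:\X\to\mathcal K$ letter by letter. Since $Y^n$ is a function of $(M,J,L_d)$, Fano's inequality gives
\[
nH(\kappa(X))=H(\kappa(\tilde Y^n))\le H(\kappa(Y^n))+1+n\delta_n\log|\mathcal K|\le n(R+R_c+R_d)+1+n\delta_n\log|\mathcal K| .
\]
Dividing by $n$, letting $n\to\infty$ and taking the supremum over $\kappa$ yields $R+R_c+R_d\ge H(X)$.

Finally, a fixed-length decoder with finite rates has at most $2^{n(R+R_c+R_d)}$ outputs. Under perfect realism they must include the whole support of $\pn$. Hence $R+R_c+R_d\ge H_0(X)$ in that case. This inequality is trivial if a rate is infinite.

Apply these bounds with $R+\gamma$ in place of $R$, let $\gamma\downarrow0$, and use Lemma~\ref{lem:D}(d). This shows that $\Delta_{\mathsf s}$ is at least the right side of \eqref{eq:main}.\hfill$\blacksquare$

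\section{Proof of Corollary~\ref{cor:exp}}\label{app:exp}

Put $S=R+R_c+R_d$. If $S=\infty$, the claim follows from Theorem~\ref{thm:main}. If $h(E)\le S<\infty$, then $S\ge H(X)$, and we use the codes of Sections~\ref{sec:A} and~\ref{sec:C}. Every type that is not good has $\mathrm{KL}(\tau\|p_X)>E$. Hence the bound \eqref{eq:overflow} is at most $(n+1)^q2^{-nE}$. The lower bound $D(R,R_c)$ on the distortion follows from Theorem~\ref{thm:main}.

Now let $S<h(E)$, and choose $\gamma>0$ with $S+\gamma<h(E)$. Moving a maximizer in the definition of $h(E)$ slightly towards $p_X$ gives a law $\mu$ with $H(\mu)>S+\gamma$ and $\mathrm{KL}(\mu\|p_X)<E$. Take types $\tau_n\to\mu$. The decoder of an $(n,R+\gamma,R_c,R_d)$ fixed-length code has at most $2^{n(S+\gamma)}$ outputs. For large $n$ it therefore misses at least half of $\T_{\tau_n}$, and
\[
\tv{P_{Y^n}-\pn}\ge\tfrac12(n+1)^{-q}\,2^{-n\mathrm{KL}(\tau_n\|p_X)} .
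\]
This violates the constraint.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

By Lemma~\ref{lem:coupling}(a), we may assume that $Y^n\sim\pn$, at a cost of at most $\dm\delta$ in distortion. Write $N_\tau=|\T_\tau|$ and $\pi_\tau=\pn(\T_\tau)>0$.

\subsection{Matching the types}
Let $W_\tau(\cdot|y^n)$ be uniform on the words of $\T_\tau$ nearest to $y^n$ in Hamming distance. That distance is $n\tv{\tau-\tau(y^n)}$. Draw $Z^n$ from $W_{\tau(X^n)}(\cdot|Y^n)$. Since $X^n$ and $Y^n$ both have law $\pn$, the expected fraction of positions where $Z^n$ differs from $Y^n$ is at most
\[
2\,\E\tv{\tau(X^n)-p_X}\le\sum_x\sqrt{p_X(x)/n}\le\sqrt{q/n}.
\]
Therefore $\Delta_\tau=\E[d(X^n,Z^n)\,|\,\tau(X^n)=\tau]$ satisfies
\begin{equation}\label{eq:Dtau}
\sum_\tau\pi_\tau\Delta_\tau\le\Delta+\dm\big(\delta+\sqrt{q/n}\big).
\end{equation}
Given $\tau(X^n)=\tau$, the source is uniform on $\T_\tau$ and independent of $J$. The original encoder, together with the decoder followed by $W_\tau$, is then a $(K,C)$ stochastic code on $\T_\tau$ with distortion $\Delta_\tau$. Let $\nu_\tau$ be its output law.

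The kernel $W_\tau$ commutes with permutations of the coordinates. It thus maps $\pn$ to a permutation-invariant law on $\T_\tau$, which must be uniform. Consequently, for every $z^n\in\T_\tau$,
\begin{equation}\label{eq:flat}
\pi_\tau\nu_\tau(z^n)=\sum_{y^n}P\big(\tau(X^n)=\tau,\,Y^n=y^n\big)W_\tau(z^n|y^n)\le\sum_{y^n}\pn(y^n)W_\tau(z^n|y^n)=\frac1{N_\tau}.
\end{equation}

\subsection{Making the output nearly uniform on each class}
Fix $\tau$ and put $Q=(n+1)^q$. Given coordinate permutations $\sigma_1,\dots,\sigma_Q$, modify the code as follows. The encoder privately draws $i$ uniformly from $[Q]$, encodes $\sigma_iX^n$, and appends $i$ to the message. The decoder applies $\sigma_i^{-1}$ to its output. This is a $(KQ,C)$ stochastic code on $\T_\tau$. Its distortion is still $\Delta_\tau$, and its output law is
\[
\bar\nu_\tau(z^n)=\frac1Q\sum_{i=1}^Q\nu_\tau(\sigma_iz^n).
\]
Choose the permutations independently and uniformly. For fixed $z^n$, the variables $\nu_\tau(\sigma_iz^n)$ are i.i.d. with mean $1/N_\tau$. By \eqref{eq:flat}, their second moment is at most $1/(\pi_\tau N_\tau^2)$. Hence
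\[
\E\,\big|\bar\nu_\tau(z^n)-1/N_\tau\big|\le\frac1{N_\tau\sqrt{Q\pi_\tau}} .
\]
Summing over $z^n$, we can fix permutations for which $\tv{\bar\nu_\tau-p^{\mathcal U}_{\T_\tau}}\le\delta_\tau:=1/(2\sqrt{Q\pi_\tau})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:deltatau}
\sum_\tau\pi_\tau\delta_\tau=\frac1{2\sqrt Q}\sum_\tau\sqrt{\pi_\tau}\le\frac12\sqrt{\frac{(n+1)^{q-1}}Q}\le\frac1{2\sqrt n}.
\end{equation}

\subsection{Conclusion}
Apply Proposition~\ref{prop:round} on each class, with $\rho=d$ and $\varepsilon=1/(4\sqrt n)$. This removes all private randomness at the encoder, including the choice of $i$. Since $N_\tau+1\le q^n+1\le2^{nq}$, the resulting balanced code has
\[
K_\tau\le(8\sqrt n+2nq)\max\Big\{KQ,\frac{N_\tau}{CL}\Big\}\le10q(n+1)^{q+1}\max\Big\{K,\frac{N_\tau}{CL}\Big\}.
\]
By \eqref{eq:rho}, \eqref{eq:Dtau} and \eqref{eq:deltatau}, the overall expected distortion is at most
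\[
\sum_\tau\pi_\tau\big(\Delta_\tau+\dm(\delta_\tau+2\varepsilon)\big)\le\Delta+\dm\Big(\delta+\sqrt{\frac qn}+\frac1{\sqrt n}\Big)\le\Delta+\dm\Big(\delta+2\sqrt{\frac qn}\Big).
\]
This completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

For statement 1, the encoder sets $Y_t=0$ if $X_t\ne0$. Otherwise it draws $Y_t$ from $\{1,2\}$ with probabilities $(u,1-u)$, independently over $t$. It then sends $Y^n$. The output has law $\pn$ and the distortion is zero.

For the lower bounds, let $n_i(x^n)$ count the letter $i$ in $x^n$, and put $A=2n_0(X^n)-n$. This is a sum of $n$ independent fair signs, so $\E[A^2]=n$ and $\E[A^4]\le3n^2$. By symmetry and H\"older's inequality,
\[
\E[A^+]=\tfrac12\E|A|\ge\frac{(\E[A^2])^{3/2}}{2(\E[A^4])^{1/2}}\ge\sqrt{n/12}.
\]
Let $\mathcal B$ be the event $n_0(Y^n)<n_0(X^n)$. Outside $\mathcal B$, the number of positions with $X_t=Y_t=0$ is at least $n_0(X^n)+n_0(Y^n)-n\ge A$, and each such position has distortion $1$. The Cauchy--Schwarz inequality gives
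\begin{equation}\label{eq:lower}
\E[d(X^n,Y^n)]\ge\frac{\E[A^+]-\E[|A|\mathbf 1_{\mathcal B}]}n\ge\frac{1/\sqrt{12}-\sqrt{P(\mathcal B)}}{\sqrt n}.
\end{equation}

In statement 2, the end-to-end kernel $W(y^n|x^n)$ has rational entries. For $v\in(0,1)$ put $p_v(x^n)=2^{-n}v^{n_1(x^n)}(1-v)^{n_2(x^n)}$. Perfect realism says that
\[
\sum_{x^n}p_v(x^n)W(y^n|x^n)=p_v(y^n)\quad\text{for all }y^n
\]
at $v=u$. Both sides are polynomials in $v$ with rational coefficients. Since $u$ is transcendental, they agree for all $v$. Thus $W(y^n|x^n)p_v(x^n)\le p_v(y^n)$ for all $v\in(0,1)$. If $W(y^n|x^n)>0$, letting $v\to0$ gives $n_1(y^n)\le n_1(x^n)$, and letting $v\to1$ gives $n_2(y^n)\le n_2(x^n)$. Hence $P(\mathcal B)=0$, and \eqref{eq:lower} proves statement 2.

In statement 3, $Y^n=\phi(X^n)$ for a map $\phi$, and $\pn(x^n)=2^{n_0(x^n)-2n}$. Regard $\mathcal B$ as a set of source words. Each $x^n\in\mathcal B$ has $\pn(\phi(x^n))\le\pn(x^n)/2$, so $\pn(\phi(\mathcal B))\le P(\mathcal B)/2$. On the other hand, $P_{Y^n}(\phi(\mathcal B))\ge P(\mathcal B)$. Therefore $P(\mathcal B)\le2\delta$, and \eqref{eq:lower} proves statement 3.\hfill$\blacksquare$

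\end{document}
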